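# Datastore Subset Selection with Less Than One Marginal Gain per Key-Value Pair

Claude

*Autonomous unpublished manuscript*

## Abstract

A mobile device can improve its language model by retrieving from $L$ out of $N$ stored key-value pairs. Ding et al. (KDD 2024) cast the choice of these pairs as monotone submodular maximization, whose running time is dominated by marginal gain evaluations. We ask what approximation ratio a given number of evaluations can buy. Our results concern exact marginal gains, hold in expectation for every monotone submodular objective, and have error terms that vanish as $L\to\infty$. For every $\theta\le 2-\sqrt2\approx0.586$, we obtain ratio $\theta-o(1)$ with $\theta N$ evaluations, even without knowing $N$. When $L=o(N)$, this is optimal, including the leading constant, among algorithms whose evaluations each read at most one new pair. We also obtain ratio $1-1/e-o(1)$ with $(0.95+o(1))N$ evaluations. To our knowledge, the smallest previously published count for this ratio is $4N+1$. The algorithms scan part of the datastore once in random order, store at most $L$ pairs, and never revise a decision.

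**Keywords:** Datastore Subset Selection; Submodular Maximization; Query Complexity; Random-Order Streams

## 1 Introduction

Nearest-neighbor language modeling ($k$NN-LM) [9] lets a small model consult a datastore of past contexts and their next tokens. Ding et al. [6] built such a datastore on a smartphone from the user's conversations with a cloud model. Real-time generation allows only $L$ of its $N$ pairs to be kept. They showed that an unnormalized form of the log-likelihood gain is monotone submodular, and selected the subset greedily from random samples.

The selection is itself expensive. Its estimated cost on their device is 47.6 minutes, spent evaluating gains. Their offline design lets the user fix the number of evaluations independently of $N$, but its guarantee depends on that choice. With $\theta N$ evaluations, the analysis gives a ratio of at best $1-\exp(-(1-e^{-\theta}))$. This is $0.325$ at $\theta=1/2$, and it tends to $1-1/e$ only as $\theta\to\infty$.

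A device with limited idle time therefore needs to know the true exchange rate between evaluations and quality. There is an obvious ceiling: an algorithm that reads a $\theta$ fraction of the pairs may see only a $\theta$ fraction of the useful ones. Submodularity appears to impose a second loss, because a gain evaluated once becomes stale as the subset grows. We show that this second loss can be avoided entirely for all ratios up to $2-\sqrt2$.

Our design accepts a pair when its gain exceeds a price, as in the recent secretary algorithm of Abdi et al. [1]. We make the price enforce a selection rate that varies over time. We then analyze the run through a balance for each optimal pair, which records both the chances to accept that pair and the prices collected while it would have been rejected.

The contributions are listed below. Ratios hold in expectation for exact marginal gains, up to an additive $O(L^{-1/4})$.

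- For $\theta\le2-\sqrt2$, we achieve ratio $\theta$ with $(\theta+o(1))N$ evaluations (Theorem 2). For $L=o(N)$, this is optimal if each evaluation reads at most one new pair (Theorem 1).
- We achieve ratio $1-1/e$ with $(0.95+o(1))N$ evaluations (Theorem 3). The best ratio attainable with polynomially many queries thus needs fewer queries than there are pairs.
- We give a design that knows only $L$ and an evaluation budget $n$. It achieves ratio $n/N$ whenever $n/N$ is a constant in $(0,2-\sqrt2]$ (Theorem 4).

For $2-\sqrt2<\theta<0.95$, we do not determine the optimal ratio. Our guarantee there is within $0.04$ of it.

## 2 Background and Problem

Let $U$ be the datastore built from the context-target pairs $(x_i,y_i)$, $1\le i\le N$. In the notation of [6], the gain of $S\subseteq U$ is

$$
f(S)=\sum_{i=1}^N\log\Bigg(1+\frac{\alpha c\sum_{(key,v)\in S,\;v=y_i}e^{-d(key,g(x_i))}}{(1-\alpha)\,p_{\rm DLM}(y_i|x_i)}\Bigg).\tag{1}
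$$

This function is monotone and submodular, with $f(\emptyset)=0$ [6, Theorem 1]. Our algorithms use only these properties. We write $\Delta(r|S)=f(S\cup\{r\})-f(S)$ and $\mathrm{OPT}_K=\max_{|S|\le K}f(S)$. An algorithm has ratio $\rho$ if it returns $S$ with $|S|\le L$ and $\mathbb E f(S)\ge\rho\,\mathrm{OPT}_L$.

We use one standard consequence of submodularity. If a random subset of $A$ contains each element with probability $p$, then its expected value is at least $pf(A)$. In particular, $\mathrm{OPT}_K\ge(K/L)\mathrm{OPT}_L$ for $K\le L$.

An *evaluation* returns $\Delta(r|S)$ for any pair $r$ and any set $S$ of previously evaluated pairs. The following elementary bound is our benchmark.

**Theorem 1.** *No algorithm with at most $n$ evaluations guarantees a ratio above $(n+L)/N$.*

*Proof.* Let $f(S)=|S\cap O|$ for a uniformly random $L$-set $O$. Grant the algorithm $L$ further evaluations to read its output. By exchangeability, the $j$-th distinct pair that it reads lies in $O$ with probability $L/N$. Hence $\mathbb Ef(S)\le(n+L)L/N$. ∎

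The same bound holds within the family (1). With pairwise distinct targets, $f$ is additive. Letting $p_{\rm DLM}(y_i|x_i)\to0$ on $O$ makes all other weights negligible in comparison.

## 3 Fundamental Design of Paced Selection

### 3.1 Selection with a Moving Price

Algorithm 1 takes a horizon $\theta\in(0,1)$ and a continuous *rate* $q:[0,\theta]\to[1,\infty)$. Let $Q(s)=\int_0^sq$. The price rises after each acceptance and decays between acceptances, steering $|S|$ toward $KQ(s)$. A short pilot sample sets its scale.

Throughout, $\delta=K^{-1/4}$. Unless stated otherwise, $K=L-\lceil L^{3/4}\rceil$ and $n_0=\lceil\delta N\rceil$. Constants in $O(\cdot)$ may depend on $\theta$ and on the chosen rates and weights, but not on $f$, $N$, or $L$. We may therefore assume that $K$ is large.

---

**Algorithm 1** Paced Selection

**Require:** $U$ in uniformly random order; size limit $L$; target size $K\le N$; horizon $\theta$; rate $q$; pilot size $n_0$.

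1. Set $S\leftarrow\emptyset$. Let $v$ be the largest $\Delta(r|\emptyset)$ among the first $n_0$ pairs, and discard these pairs.
2. Give the remaining pairs, in order, the sorted values of independent uniform timestamps in $[0,1]$.
3. **for** each pair $r$ with timestamp $s\le\theta$, up to $(\theta+\delta)N$ pairs, **do**
4. &emsp; $\tau\leftarrow(v/K)\exp\big((|S|-KQ(s))/\sqrt K\big)$;
5. &emsp; **if** $|S|<L$ and $\Delta(r|S)>\tau$ **then** $S\leftarrow S\cup\{r\}$.
6. **return** $S$.

---

The algorithm makes at most $(\theta+O(\delta))N$ evaluations. The sorted timestamps can be generated one at a time, so only $S$ and a few numbers are stored.

### 3.2 The Balance of an Optimal Pair

We reduce the analysis to a deterministic inequality with three ingredients.

- A *price path* is a bounded measurable function $\tau:[0,\theta]\to[0,\infty)$.
- A *trajectory* for $\tau$ consists of a non-increasing function $m\ge0$ and a measurable function $I$ with values in $\{0,1\}$. We require $I(s)=1$ for almost every $s$ with $m(s)>\tau(s)$, and put $x(s)=\int_0^sI$.
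- A *weight* is a continuous, piecewise $C^1$, non-decreasing function $w:[0,\theta]\to[0,1]$. Its measure $\nu$ is $dw$ plus an atom of mass $1-w(\theta)$ at $\theta$.

In the application, $m$ is a lower bound on the gain of an optimal pair, and $I$ marks the times at which that pair would be accepted. The *balance* of a trajectory is

$$
Z_w=\int_0^\theta w\,\big[q\tau+(m-\tau)_+\big]\,ds-\int(1-x)\,m\,d\nu.\tag{2}
$$

The first integral is the pair's share of the collected prices plus its own surplus. The second charges for the value that it still leaves uncovered. We say that $w$ *certifies* $\tau$ if $Z_w\ge0$ for every trajectory for $\tau$.

**Lemma 1.** *Let $n_0=\Theta(\delta N)$ and $L\ge Q(\theta)K+K^{3/4}$. The following hold with or without the cap in line 3.*

*(a) If a weight $w$ certifies every price path, then*
$$\mathbb Ef(S)\ge(1-w(0)-O(\delta))\,\mathrm{OPT}_K.$$

*(b) Suppose that $Q(\theta)=1$ and $q(s)(1-s)\le1$ for all $s$. If every price path is certified by at least one of $w_1(s)=e^{Q(s)-1}$ and $w_2(s)=1/e$, then*
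$$\mathbb Ef(S)\ge(1-1/e-O(\delta))\,\mathrm{OPT}_K.$$

Part (b) allows the weight to be chosen after the whole price path is known. Appendix A proves both parts.

## 4 Design of the Selection Rate

### 4.1 One Evaluation per $1/N$ of the Optimum

We first give a sufficient condition for a single weight to certify all price paths.

**Lemma 2.** *Suppose that $w(\theta)=1$ and that, for every $\sigma\le\theta$,*

$$
w(\sigma)(1-\sigma)+\int_0^\sigma\big(w(\sigma)-w(s)q(s)\big)_+\,ds\le w(0).\tag{3}
$$

*Then $w$ certifies every price path.*

*Proof.* Since $q\ge1$, we have $q\tau+(m-\tau)_+\ge m$. Where $I=0$, we have $\tau\ge m$, so this expression is at least $qm$. Thus

$$
Z_w\ge\int_0^\theta m\,\big[wI+wq(1-I)-(1-x)w'\big]\,ds.
$$

A non-increasing $m\ge0$ is, almost everywhere, a non-negative mixture of indicators of intervals $[0,\sigma]$. It therefore suffices to show that the bracket has a non-negative integral over each such interval. Using $((1-x)w)'=(1-x)w'-wI$, this integral equals

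$$
w(0)-w(\sigma)(1-x(\sigma))+\int_0^\sigma wq(1-I)\,ds.
$$

Substituting $1-x(\sigma)=1-\sigma+\int_0^\sigma(1-I)$ turns it into

$$
w(0)-w(\sigma)(1-\sigma)-\int_0^\sigma\big(w(\sigma)-wq\big)(1-I)\,ds,
$$

which is non-negative by (3). ∎

Let $\theta_0=2-\sqrt2$, and define

$$
\rho(\theta)=\begin{cases}\theta,&0<\theta\le\theta_0,\\[2pt] 1-e^{\sinh y-y-1},\ \text{ where } y=\operatorname{arcosh}(2-\theta),&\theta_0\le\theta<1.\end{cases}
$$

**Theorem 2.** *For every fixed $\theta\in(0,1)$, Algorithm 1 with a suitable rate makes at most $(\theta+O(L^{-1/4}))N$ evaluations and has ratio $\rho(\theta)-O(L^{-1/4})$ for every monotone submodular $f$ with $f(\emptyset)=0$.*

*Proof.* By Lemmas 1(a) and 2, it suffices to find $q$ and $w$ that satisfy (3), with $Q(\theta)\le1$, $w(\theta)=1$, and $w(0)=1-\rho(\theta)$.

For $\theta\le\theta_0$, take

$$
q(s)=\frac{1-s}{1-\theta_0},\qquad w(s)=\frac{1-\theta}{1-s}.\tag{4}
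$$

Then $wq\ge1$, so the integral in (3) vanishes. Also, $w(\sigma)(1-\sigma)=w(0)=1-\theta$. Finally,

$$
Q(\theta)\le\frac{\theta_0(2-\theta_0)}{2(1-\theta_0)}=1.
$$

For $\theta\ge\theta_0$, let $s_1=1-e^{-y}$ and $\kappa=e^{\sinh y-1}$. Note that $\theta-s_1=1-\sinh y\ge0$. Take

$$
\big(q(s),\,w(s)\big)=\begin{cases}\big((1-s)e^y,\ \kappa e^{-y}/(1-s)\big),&s\le s_1,\\[2pt] \big(1,\ \kappa e^{s-s_1}\big),&s\ge s_1.\end{cases}
$$

Then $Q(\theta)=\sinh y+(1-\sinh y)=1$, $w(\theta)=1$, and $w(0)=\kappa e^{-y}=1-\rho(\theta)$. On $[0,s_1]$ we have $wq=\kappa\ge w$, so (3) holds for $\sigma\le s_1$ as before. For $\sigma>s_1$, we have $w(\sigma)\ge wq$ on $[0,\sigma]$, and the left side of (3) equals

$$
w(\sigma)-\kappa s_1-\big(w(\sigma)-\kappa\big)=\kappa(1-s_1)=w(0).\qquad∎
$$

**Interruptible Selection.** The rate in (4) does not depend on $\theta$. A single run therefore achieves ratio $\theta-o(1)$ at every fixed time $\theta\le\theta_0$, and the device need not know in advance how long it will be idle.

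**Relaxing the Size Limit.** For any fixed $\theta<1$, the same proof applies to $q(s)=(1-s)/(1-\theta)$. It gives $(\theta-o(1))\mathrm{OPT}_K$ using $\big(\frac{\theta(2-\theta)}{2(1-\theta)}+o(1)\big)K$ pairs. The constant $\theta_0$ is the point at which this factor reaches one.

### 4.2 Ratio $1-1/e$ with Fewer Than $N$ Evaluations

The guarantee $\rho(\theta)$ stays below $1-1/e$ for all $\theta<1$. To close this gap, we use two weights. If the prices fall substantially, a constant weight certifies the path. Otherwise, the later prices are high enough to pay for a faster start.

Set $\theta=0.95$ and $q=1+h$, where

$$
h(s)=0.8\,\big(\min\{s,\tfrac12-s\}\big)_+.
$$

Then $h\le\min\{0.2,\,0.8s\}$ and $\int h=0.05$. Hence $Q(\theta)=1$ and $q(s)(1-s)\le1$.

**Lemma 3.** *For this rate, every price path is certified by $w_1=e^{Q-1}$ or by $w_2=1/e$.*

*Proof.* Suppose that some trajectory has $Z_{w_2}<0$. Its final value $m(\theta)$ is then positive. Since (2) is homogeneous in $(m,\tau)$, we may assume that $m(\theta)=1$. Let

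$$
\Lambda=\{s:\tau(s)<1\},\qquad E=\int_0^\theta(\tau-1)_+\,ds.
$$

This trajectory has $m\ge1$ and $x(\theta)\ge|\Lambda|$. Using $q\tau+(1-\tau)_+=1+(\tau-1)_++h\tau$ and $\theta+\int h=1$, we get

$$
0>eZ_{w_2}\ge1+E-\int_\Lambda h\,ds-(e-1)(1-|\Lambda|).
$$

Therefore

$$
E+\int_\Lambda(e-1-h)\,ds<e-2.\tag{5}
$$

We show that $w=w_1$ now certifies $\tau$.

*Step 1: the later prices are large.* On $[0,1/2]$, we have $s+h(s)\le1/2$, so

$$
w'=qw\le e^{h+s+0.05-1}\le e^{-0.45}<0.64.
$$

On $[1/2,\theta]$, we have $h=0$ and $w'=e^{s-\theta}$. Since $0.43(e-1.2)>0.64$ and $0.43(e-1)>0.73$, it follows that, everywhere,

$$
w'\le0.43\,(e-1-h)+(w'-0.73)_+.
$$

The last term has integral $0.27+0.73\ln0.73<0.041$, and $0.43(e-2)<0.309$. By (5), $\int_\Lambda w'\le0.35-0.43E$. Since $\tau\ge1$ outside $\Lambda$,

$$
R(s):=\int_s^\theta\tau\,dw\ge0.65-w(s)+0.43E.\tag{6}
$$

*Step 2: comparison with the earlier prices.* Let $Y(s)=\int_0^s\tau$, so that $Y(s)\le s+E$. We claim that

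$$
w(s)h(s)\,Y(s)/s\le R(s)\qquad\text{for }0<s\le\theta.\tag{7}
$$

For $s\ge1/2$, the left side is zero. For $s\le1/2$, we have $wh=w'-w\le0.65-w$. By (6), it remains to check that $wh/s\le0.43$:

- For $s\le1/4$, we have $wh/s\le0.8e^{-0.725}<0.39$.
- For $1/4\le s\le1/2$, we have $wh/s=w'\cdot(h/q)/s\le0.64\cdot\frac16\cdot4<0.43$.

*Step 3: every balance is non-negative.* Take any trajectory for $\tau$. From $m\le\tau+(m-\tau)_+$, $w'=qw$, and $w(\theta)=1$,

$$
Z_w\ge\int_0^\theta x\tau\,dw-\int_0^\theta w\,(h-qx)(m-\tau)_+\,ds.\tag{8}
$$

By Fubini's theorem, the first integral equals $\int_0^\theta IR\,ds$.

To bound the second integral, note that $h/s\le q$ gives $h-qx\le(h/s)(s-x)$. Before time $s$, we have $I=0$ on a set of measure $s-x(s)$, and the price on that set is at least $m(s)$. Hence $(s-x(s))\,m(s)\le Y(s)$.

The second integrand in (8) vanishes where $I=0$. It is therefore at most $IwhY/s$, which is at most $IR$ by (7). Thus $Z_w\ge0$. ∎

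Lemmas 1(b) and 3 give the following result.

**Theorem 3.** *With this rate, Algorithm 1 makes at most $(0.95+O(L^{-1/4}))N$ evaluations and has ratio $1-1/e-O(L^{-1/4})$ for every monotone submodular $f$ with $f(\emptyset)=0$.*

### 4.3 Selection without Knowing the Datastore Size

Algorithm 1 uses $N$ to generate timestamps. In the linear regime, we can remove this dependence. Define

$$
\Pi(z)=\frac{\theta_0z-\theta_0^2z^2/2}{1-\theta_0}=\sqrt2\,z-(\sqrt2-1)z^2,\qquad 0\le z\le1.
$$

---

**Algorithm 2** Selection with a Fixed Evaluation Budget

**Require:** a stream in uniformly random order; size limit $L$; evaluation budget $n$.

1. Run line 1 of Algorithm 1 with $n_0=\lceil\delta n\rceil$, and set $n_1=n-n_0$.
2. Draw $J$ uniformly from the integers in $[(1-\delta)n_1,\,n_1]$.
3. Give the next $J$ pairs sorted independent uniform timestamps in $[0,1]$.
4. Process them by lines 4–5 of Algorithm 1, with $\Pi$ in place of $Q$, and **return** $S$.

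---

**Theorem 4.** *Fix $\theta\in(0,\theta_0]$. Algorithm 2 makes at most $n$ evaluations. On a random-order stream of length $N=n/\theta$, it has ratio $\theta-O(L^{-1/4})$ for every monotone submodular $f$ with $f(\emptyset)=0$.*

*Proof.* Let $M=N-n_0$, and draw $\vartheta$ uniformly from $[(1-\delta)n_1/M,\,n_1/M]$. Then $\theta-O(\delta)\le\vartheta\le\theta_0$. Consider Algorithm 1 with the same pilot size, horizon $\vartheta$, rate $q(s)=\Pi'(s/\vartheta)/\vartheta$, and no cap in line 3.

For $z\in[0,1]$, the function $t\mapsto t(1-tz)/(1-t)$ is increasing on $(0,1)$. Hence $q(s)\ge(1-s)/(1-\vartheta)$. Also, $Q(\vartheta)=\Pi(1)=1$. The weight $(1-\vartheta)/(1-s)$ therefore satisfies (3), and this run has ratio $\theta-O(\delta)$.

Let $J'$ be the number of pairs that this run processes after the pilot. Given $\vartheta$, it has distribution $\mathrm{Bin}(M,\vartheta)$. Given $J'=j$, the timestamps divided by $\vartheta$ are sorted uniforms. The output then has the same law as that of Algorithm 2 given $J=j$. It remains to compare the laws of $J'$ and $J$.

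A binomial probability integrates to $1/(M+1)$ over its parameter, so $\Pr(J'=j)\le1/(\delta n_1)$ for every $j$. By Chebyshev's inequality, $J'$ falls outside $[(1-\delta)n_1,n_1]$ with probability at most

$$
\frac{2}{\delta n_1}\int_0^\infty\min\{1,\,n_1/t^2\}\,dt=\frac{4}{\delta\sqrt{n_1}}.
$$

The total variation distance between $J'$ and $J$ is thus $O(1/(\delta\sqrt{n_1}))$. This is $O(\delta)$ because $n_1=\Omega(K)$. Both outputs have value at most $\mathrm{OPT}_L$, which completes the proof. ∎

## 5 Comparison of Guarantees

Table 1 compares the limiting ratios. The first row is equation (26) of [6] with its batching loss set to zero. The last row combines Theorem 1 with the $1-1/e$ query barrier of Nemhauser and Wolsey [14].

**Table 1: Ratios with $(\theta+o(1))N$ evaluations, for $L\to\infty$ and $L/N\to0$, rounded to three digits.**

| $\theta$ | 0.25 | 0.5 | $2-\sqrt2$ | 0.7 | 0.8 | 0.95 |
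|---|---|---|---|---|---|---|
| Sampled greedy, as analyzed in [6] | 0.198 | 0.325 | 0.358 | 0.396 | 0.423 | 0.458 |
| This work | **0.250** | **0.500** | **0.586** | 0.604 | 0.617 | **0.632** |
| Upper bound | 0.250 | 0.500 | 0.586 | 0.632 | 0.632 | 0.632 |

The gap between the last two rows is largest at $\theta=1-1/e$, where it is below $0.04$.

These are asymptotic worst-case guarantees, and we report no device experiments. They concern objective (1), rather than the normalized $k$NN-LM likelihood. They also require the exact marginal gain, rather than the cheaper lower bound used in the implementation of [6].

## 6 Related Work

### 6.1 Fast Submodular Maximization

Badanidiyuru and Vondrák [3] obtained ratio $1-1/e-\epsilon$ in nearly linear time. Stochastic greedy [13], on which [6] builds, and the independent work of Buchbinder, Feldman, and Schwartz [5] use $O(N\log(1/\epsilon))$ queries. Li et al. [11] and Kuhnle [10] gave deterministic algorithms with $O(N/\epsilon)$ queries.

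Kuhnle also obtained a ratio of about $1/(4c)$ with about $N/c$ queries, by querying many unread elements together. Theorem 1 does not cover such queries. For unrestricted value queries, the lower bounds of [11, 15] are nearly linear but do not identify a leading constant. Our algorithms are valid in that model too, since each of their evaluations costs one value query.

Feldman, Harshaw, and Karbasi [7] showed that subsampling can preserve the greedy guarantee under extendible-system constraints. Their algorithm evaluates sampled elements repeatedly.

### 6.2 Selection over Random-Order Streams

Kesselheim and Tönnis [8] obtained an asymptotic ratio of $1/e$ with irrevocable decisions and unlimited computation. Agrawal, Shadravan, and Stein [2] and Liu et al. [12] reached $1-1/e-\epsilon$ by keeping extra candidates. The closest work is that of Abdi et al. [1], who achieved $1-1/e-O(\log L/\sqrt L)$ irrevocably with $4N+1$ queries. Their error term is smaller than ours.

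Three of our tools appear in [1]: a price exponential in the number of acceptances, telescoping credits for optimal elements, and the accumulated time during which an element is eligible. The underlying observation that a rejected element leaves the run unchanged is also used in [2, 4, 12].

The idealized threshold analysis in [1] gives $1-e^{-\theta}$ at time $\theta$. What we add is the choice of a varying rate, the balance inequality that reaches the linear ceiling, and the choice between two weights after the price path is known.

## 7 Conclusion

We have studied how the quality of a selected datastore depends on the number of exact marginal gain evaluations. For large $L=o(N)$, when each evaluation reads at most one new pair, a ratio $\rho\le2-\sqrt2$ costs exactly $(\rho+o(1))N$ evaluations. In the same model, the ratio $1-1/e-o(1)$ costs between $(1-1/e-o(1))N$ and $(0.95+o(1))N$ evaluations. The exact constant at this endpoint remains open, as does the question of whether the linear regime extends beyond $2-\sqrt2$.

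## References

[1] H. Abdi, K. Banihashem, M. Hajiaghayi, S. Kintali, and D. Mittal. 2026. Optimal Submodular Secretary and Beyond. arXiv:2611.17292.

[2] S. Agrawal, M. Shadravan, and C. Stein. 2019. Submodular Secretary Problem with Shortlists. In *ITCS*.

[3] A. Badanidiyuru and J. Vondrák. 2014. Fast Algorithms for Maximizing Submodular Functions. In *SODA*.

[4] R. Barbosa, A. Ene, H. Nguyen, and J. Ward. 2015. The Power of Randomization: Distributed Submodular Maximization on Massive Datasets. In *ICML*.

[5] N. Buchbinder, M. Feldman, and R. Schwartz. 2015. Comparing Apples and Oranges: Query Tradeoff in Submodular Maximization. In *SODA*.

[6] Y. Ding, C. Niu, F. Wu, S. Tang, C. Lyu, and G. Chen. 2024. Enhancing On-Device LLM Inference with Historical Cloud-Based LLM Interactions. In *KDD*.

[7] M. Feldman, C. Harshaw, and A. Karbasi. 2017. Greed Is Good: Near-Optimal Submodular Maximization via Greedy Optimization. In *COLT*.

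[8] T. Kesselheim and A. Tönnis. 2017. Submodular Secretary Problems: Cardinality, Matching, and Linear Constraints. In *APPROX/RANDOM*.

[9] U. Khandelwal, O. Levy, D. Jurafsky, L. Zettlemoyer, and M. Lewis. 2020. Generalization through Memorization: Nearest Neighbor Language Models. In *ICLR*.

[10] A. Kuhnle. 2021. Quick Streaming Algorithms for Maximization of Monotone Submodular Functions in Linear Time. In *AISTATS*.

[11] W. Li, M. Feldman, E. Kazemi, and A. Karbasi. 2022. Submodular Maximization in Clean Linear Time. In *NeurIPS*.

[12] P. Liu, A. Rubinstein, J. Vondrák, and J. Zhao. 2021. Cardinality Constrained Submodular Maximization for Random Streams. In *NeurIPS*.

[13] B. Mirzasoleiman, A. Badanidiyuru, A. Karbasi, J. Vondrák, and A. Krause. 2015. Lazier Than Lazy Greedy. In *AAAI*.

[14] G. Nemhauser and L. Wolsey. 1978. Best Algorithms for Approximating the Maximum of a Submodular Set Function. *Mathematics of Operations Research* 3(3), 177–188.

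[15] B. Peng and A. Rubinstein. 2025. A Near Linear Query Lower Bound for Submodular Maximization. In *ICML*.

## A Analysis and Proofs

This appendix proves Lemma 1. Write $\mathrm{OPT}=\mathrm{OPT}_K$, assume $\mathrm{OPT}>0$, and let $\epsilon=K^{-1/2}$.

### A.1 Analysis of the Pilot and the Prices

Let $D$ be the number of pairs with $f(\{r\})>v$. If $D>\sqrt K$, then the pilot misses all of the $\lfloor\sqrt K\rfloor+1$ most valuable singletons. This has probability at most

$$
(1-n_0/N)^{\sqrt K}=e^{-\Omega(K^{1/4})}.
$$

Let $O$ be an optimal set for $\mathrm{OPT}_K$ with the pilot pairs removed. Then $|O|\le K$ and

$$
\mathbb E\big[f(O)\,\mathbf 1_{D\le\sqrt K}\big]\ge(1-O(\delta))\,\mathrm{OPT}.
$$

It therefore suffices to fix a pilot with $D\le\sqrt K$ and compare the output with $f(O)$. The timestamps $t_r$ of the remaining pairs are then independent and uniform on $[0,1]$.

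A pair with $f(\{r\})\le v$ can be accepted only if $\tau<v$, which requires $|S|<KQ(s)+\sqrt K\ln K$. Even without the size test in line 5, we thus have

$$
|S|\le KQ(\theta)+\sqrt K\ln K+1+D\le KQ(\theta)+K^{3/4}\le L.
$$

So that test has no effect. Submodularity also gives $f(S)\le\lceil|S|/K\rceil\,\mathrm{OPT}=O(\mathrm{OPT})$. By Chebyshev's inequality, the cap in line 3 has an effect with probability $O(1/(\delta^2N))=O(\delta^2)$. We may therefore remove the cap as well.

Let $S_s$ and $\tau(s)$ be the subset and the price at time $s$, both right-continuous. Put $T_w=\int_0^\theta wq\tau\,ds$.

**Lemma 4.** *In every run, $\int_0^\theta\tau\,ds=O(\mathrm{OPT}/K)$. Moreover, for each fixed weight $w$,*

$$
\sum_{r\in S_\theta}w(t_r)\,\tau(t_r-)\ge KT_w-O(\epsilon)\,\mathrm{OPT}.
$$

*Proof.* Each acceptance multiplies $\tau$ by $e^\epsilon$. Between acceptances, $\tau'=-\epsilon Kq\tau$. Summing the changes of $w\tau$ and using $w(\theta)\tau(\theta)\ge0$ gives

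$$
(e^\epsilon-1)\sum_{r\in S_\theta}w(t_r)\,\tau(t_r-)\ge\epsilon KT_w-\int_0^\theta w'\tau\,ds-\frac vK.
$$

For $w=1$, the sum is at most $f(S_\theta)=O(\mathrm{OPT})$. Together with $v\le\mathrm{OPT}$ and $q\ge1$, this proves the first claim.

For general $w$, divide by $e^\epsilon-1$. The second claim then follows from the first, using $\epsilon/(e^\epsilon-1)\ge1-\epsilon$ and $1/(\epsilon K)=\epsilon$. ∎

### A.2 Reweighting the Unaccepted Pairs

For $o\in O$, define

$$
I_o(s)=\mathbf 1\big[\Delta(o|S_{s-})>\tau(s-)\big],\qquad x_o(s)=\int_0^sI_o,\qquad W_o=\frac{\mathbf 1[o\notin S_\theta]}{1-x_o(\theta)}.
$$

We work in the filtration generated by the accepted pairs and their timestamps. The next lemma shows that the unaccepted pairs, weighted by $W_o$, represent all of $O$.

**Lemma 5.** *Fix a weight with measure $\nu$. For each $o\in O$, let $b_o$ be a predictable process, and let $a_o$ be an adapted process that vanishes from the time $o$ is accepted. Suppose that both take values in $[0,H]$. Define*

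$$
\Phi_o=b_o(t_o)\,\mathbf 1[o\in S_\theta]-\int a_o\,d\nu,\qquad
\bar\Phi_o=\int_0^\theta b_oI_o\,ds-\int(1-x_o)\,a_o\,d\nu.
$$

*Then each $\Phi_o-W_o\bar\Phi_o$ has mean zero, and*

$$
\mathbb E\Big|\sum_{o\in O}\big(\Phi_o-W_o\bar\Phi_o\big)\Big|\le\frac{H\sqrt K}{1-\theta}.
$$

*Proof.* The history up to time $s$ determines all earlier subsets and prices. Given the accepted timestamps, this history occurs exactly when every other pair's timestamp avoids the times in $[0,s]$ at which that pair would have been accepted.

Conditionally on the history, an unaccepted $o$ therefore has a timestamp that is uniform on a set of measure $1-x_o(s)$ containing $(s,1]$. Hence

$$
M_o(s)=\mathbf 1[o\in S_s]-\int_0^s\mathbf 1[o\notin S_{t-}]\,\frac{I_o(t)}{1-x_o(t)}\,dt
$$

is a martingale. These martingales are orthogonal, since almost surely no two of them jump together.

Put

$$
B(s)=b_o(s)-\int_{[0,s)}a_o\,d\nu,\qquad C(s)=\frac1{1-x_o(s)}\int_0^sBI_o\,dt.
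$$

Then $C'=(B+C)I_o/(1-x_o)$ almost everywhere, and $|B+C|\le H/(1-\theta)$.

If $o$ is accepted, then $\Phi_o-W_o\bar\Phi_o=B(t_o)$ almost surely. Otherwise, Fubini's theorem gives

$$
\bar\Phi_o=\int_0^\theta BI_o\,ds-(1-x_o(\theta))\int a_o\,d\nu,
$$

so $\Phi_o-W_o\bar\Phi_o=-C(\theta)$. In both cases,

$$
\Phi_o-W_o\bar\Phi_o=\int_0^\theta(B+C)\,dM_o.
$$

This integral has mean zero. Its variance is at most $H^2/(1-\theta)^2$, because $M_o$ jumps at most once. Orthogonality and the Cauchy–Schwarz inequality finish the proof. ∎

Taking $b_o=1$ and $a_o=0$ gives $\mathbb EW_o=1$ and $\mathbb E\big|\sum_o(1-W_o)\big|=O(\sqrt K)$. Since $|O|\le K$ and $T_w=O(\mathrm{OPT}/K)$,

$$
\mathbb E\Big(T_w\sum_{o\in O}W_o-KT_w\Big)_+=O(\epsilon)\,\mathrm{OPT}.\tag{9}
$$

### A.3 Proof of Lemma 1(a)

Order $O$ arbitrarily, and let $O_{<o}$ be the set of predecessors of $o$. Define the *credit*

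$$
m_o(s)=\Delta(o|S_s\cup O_{<o}).
$$

It is non-increasing, is at most $\Delta(o|S_s)$, and vanishes once $o$ is accepted. In particular, $(m_o,I_o)$ is a trajectory for $\tau$. By telescoping and monotonicity,

$$
\sum_{o\in O}m_o(0)=f(O),\qquad f(S_s)\ge f(O)-\sum_{o\in O}m_o(s).\tag{10}
$$

Let $\gamma_r$ be the gain of an accepted pair $r$. Since $\nu([t,\theta])=1-w(t)$,

$$
f(S_\theta)=\sum_{r\in S_\theta}w(t_r)\,\gamma_r+\int f(S_s)\,\nu(ds).
$$

Every accepted pair has $\gamma_r\ge\tau(t_r-)$. An accepted $o\in O$ also has $\gamma_o\ge m_o(t_o-)$. Lemma 4 and (10) therefore give, in every run,

$$
f(S_\theta)\ge(1-w(0))f(O)+KT_w+\sum_{o\in O}\Phi_o-O(\epsilon)\,\mathrm{OPT}.\tag{11}
$$

Here $\Phi_o$ is defined as in Lemma 5, with $a_o=m_o$ and $b_o(s)=w(s)\big(m_o(s-)-\tau(s-)\big)_+$.

Now $T_w+\bar\Phi_o$ is exactly the balance (2) of $(m_o,I_o)$, which is non-negative by hypothesis. Lemma 5 and (9) yield

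$$
\mathbb E\Big[KT_w+\sum_o\Phi_o\Big]\ge\mathbb E\sum_oW_o\big(T_w+\bar\Phi_o\big)-O(\epsilon)\,\mathrm{OPT}\ge-O(\epsilon)\,\mathrm{OPT}.
$$

Taking expectations in (11) proves part (a). ∎

### A.4 Proof of Lemma 1(b)

The certifying weight now depends on the whole run, so identities in expectation no longer suffice. We use concentration for small credits and monotonicity in the weight for large ones.

Let $H=K^{-3/4}\mathrm{OPT}$, and split each credit into

$$
m_o^{\rm lo}=\min\{m_o,H\},\qquad m_o^{\rm hi}=(m_o-H)_+.
$$

Then

$$
(m_o-\tau)_+\ge(m_o^{\rm lo}-\tau)_++m_o^{\rm hi}\,\mathbf 1[\tau\le H].
$$

In (11), we may thus replace $\Phi_o$ by $\Phi_o^{\rm lo}(w)+\Phi_o^{\rm hi}(w)$. These are the quantities of Lemma 5 for

$$
(a_o,b_o)=\big(m_o^{\rm lo},\ w\,(m_o^{\rm lo}-\tau)_+\big)\quad\text{and}\quad(a_o,b_o)=\big(m_o^{\rm hi},\ w\,m_o^{\rm hi}\,\mathbf 1[\tau\le H]\big),
$$

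respectively, with left limits used in $b_o$.

**Small Credits.** The pair $(m_o^{\rm lo},I_o)$ is a trajectory for $\tau$. Denote its balance by $Z_o(w)$. By Lemma 5 and (9), for each $i\in\{1,2\}$,

$$
KT_{w_i}+\sum_o\Phi_o^{\rm lo}(w_i)\ge\sum_oW_oZ_o(w_i)-\xi_i,\tag{12}
$$

where $\xi_i\ge0$ and $\mathbb E\xi_i=O(H\sqrt K+\epsilon\,\mathrm{OPT})=O(\delta)\,\mathrm{OPT}$.

**Large Credits.** Let $d_t\ge0$ be the downward jump of $m_o^{\rm hi}$ at time $t$. Both weights start at $1/e$, so

$$
-\int m_o^{\rm hi}\,d\nu=-(1-1/e)\,m_o^{\rm hi}(0)+\sum_t(1-w(t))\,d_t.
$$

The acceptance term of $\Phi_o^{\rm hi}(w)$ is either zero or $w(t_o)d_{t_o}$, and which case occurs does not depend on $w$. Each value $w(t)$ therefore has a non-positive coefficient in $\Phi_o^{\rm hi}(w)$. Since $w_2\le w_1$, in every run we have

$$
\Phi_o^{\rm hi}(w_2)\ge\Phi_o^{\rm hi}(w_1).\tag{13}
$$

By Lemma 4, the set $\{s:\tau(s)>H\}$ has measure at most a deterministic bound $\beta=O(\mathrm{OPT}/(KH))=O(\delta)$. If $m_o^{\rm hi}(s)>0$, then $I_o=1$ at almost all times up to $s$ outside this set. Consequently, $x_o(s)\ge s-\beta$, and

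$$
q(s)(1-x_o(s))\le q(s)(1-s+\beta)\le1+O(\delta).
$$

Using $w_1'=qw_1$ and $w_1(\theta)=1$, we obtain

$$
\bar\Phi_o^{\rm hi}(w_1)=\int_0^\theta w_1\,m_o^{\rm hi}\Big(\mathbf 1[\tau\le H]\,I_o-q(1-x_o)\Big)\,ds\ge-O(\delta)\,m_o(0).
$$

The mean-zero statement of Lemma 5, together with $\mathbb EW_o=1$ and (10), now gives

$$
\mathbb E\sum_o\Phi_o^{\rm hi}(w_1)\ge-O(\delta)\,\mathrm{OPT}.\tag{14}
$$

**Combining the Bounds.** In each run, some $w_i$ certifies the realized price path, so $Z_o(w_i)\ge0$ for all $o$. Apply (11), (12), and (13) with that weight. The resulting inequality does not depend on $i$:

$$
f(S_\theta)\ge(1-1/e)f(O)+\sum_o\Phi_o^{\rm hi}(w_1)-\xi_1-\xi_2-O(\epsilon)\,\mathrm{OPT}.
$$

Taking expectations and using (14) proves part (b). ∎
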